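# On the Price of Unknown Variances in Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation in a $K$-armed bandit with mean rewards in $[0,R_{\max}]$ and action-dependent variances. Li, Munos and Szepesvári compared the regression estimator, which does not use the variances, with the minimax risk for known variances. They gave a factor of order $K^2$ and showed that this estimator can lose a factor of order $K$. We first determine the minimax risk up to a universal constant for every sample size $n$, pair of policies and variance profile. We then construct a single estimator that is within a factor of order
$$\min\{(K/\ln K)^{2/3},\ n^{2/3},\ 1+\sqrt\nu\}$$
of this risk for all variance profiles bounded by $\nu R_{\max}^2$, where $\nu=\infty$ is allowed. Matching lower bounds show that no estimator can improve any of the three terms.

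## 1 Introduction

A decision maker often needs the value of a policy that has never been deployed. Off-policy evaluation estimates this value from data logged under another policy. Its difficulty depends on how well the log covers the target policy and on how noisy the rewards are. The coverage is known when the logging probabilities are recorded, but the noise level of each action rarely is. One would therefore like an estimator that does nearly as well as if it had been told the variances.

Li, Munos and Szepesvári (2014, 2015) began the finite-sample study of this problem. The main theorem of their 2014 paper bounds the mean squared error (MSE) of the regression estimator (REG) by the minimax risk times $K\{\min(4K,\max_a r^2(a)/\sigma^2(a))+5\}$. It also shows that REG can lose a factor of order $K$, and that REG is asymptotically optimal. They conjectured that $K$ is the true order for REG and asked for an estimator with a universal factor.

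Wang, Agarwal and Dudík (2017) treated contextual bandits with rich context spaces and large samples. The work closest to ours is Ma, Zhu, Jiao and Wainwright (2021). For rewards supported on $[0,R_{\max}]$, they found the minimax rate at every sample size, showed that a Switch estimator attains it, and showed that REG is within $O(K)$ of it. Their benchmark has no variance constraint. It decays like $1/n$ even for deterministic rewards, where the risk considered here decays exponentially, and it excludes noise larger than $R_{\max}$. Related results for bounded finite populations appear in Aronow and Lopatto (2026) and Karwa and Airoldi (2026). De Chaisemartin (2021) studies linear shrinkage with known variance ratios.

We obtain three results. First, we give a formula for the minimax risk that is correct up to a universal constant, which answers the question of Li et al. when the variance bounds are given. Second, we show that a reweighted form of REG, using neither the variances nor $R_{\max}$, has a universal factor whenever the standard deviations are $O(R_{\max})$. In that regime we also confirm the conjectured order $K$ for REG. Our main result concerns arbitrary unknown variances. Here a universal factor is impossible: the best factor has order $(K/\ln K)^{2/3}$ in terms of the number of actions, $n^{2/3}$ in terms of the sample size, and $1+\sigma_{\max}/R_{\max}$ in terms of a common bound $\sigma_{\max}$ on the standard deviations. The lemmas are proved in the appendix.

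## 2 Multi-armed Bandit

Let $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. We observe $n$ independent pairs $(A_i,R_i)$ with $A_i\sim\pi_D$ and $R_i\sim\Phi(\cdot|A_i)$. The logging policy $\pi_D$ has full support, and both $\pi_D$ and the target policy $\pi$ are known. Write $r_a$ and $\sigma_\Phi^2(a)$ for the mean and variance of $\Phi(\cdot|a)$. The goal is to estimate $v=\sum_a\pi(a)r_a$.

For $\sigma^2\in[0,\infty)^K$, let $\mathcal E(\sigma^2)$ be the set of $\Phi$ with $0\le r_a\le R_{\max}$ and $\sigma^2_\Phi(a)\le\sigma^2(a)$ for all $a$. The minimax risk is
$$R_n^*(\sigma^2)=\inf_{\hat v}\sup_{\Phi\in\mathcal E(\sigma^2)}\mathrm{MSE}_\Phi(\hat v),\qquad \mathrm{MSE}_\Phi(\hat v)=\mathbb E_\Phi(\hat v-v)^2 .$$

Let $n(a)$ be the number of samples of action $a$, and let $\hat r(a)$ be their average reward, with $\hat r(a)=0$ if $n(a)=0$. REG is $\hat v_{\rm Reg}=\sum_a\pi(a)\hat r(a)$. Put
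$$x_a=n\pi_D(a),\quad p_a=(1-\pi_D(a))^n,\quad q_a=1-p_a,\quad e_a=\mathbb E\frac{\mathbb I\{n(a)>0\}}{n(a)} .$$
For a vector $w$ and a set $B$, let $w(B)=\sum_{a\in B}w_a$. We write $[y]_t$ for the projection of $y$ onto $[-t,t]$, $\mathbb V$ for variance, and $\|\cdot\|_2$ for the $L^2$ norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. In proofs we rescale to $R_{\max}=1$ unless stated otherwise.

**Lemma 1.**

(a) If each $X_a$ is a square-integrable function of the list of rewards observed for action $a$, then $\mathbb V(\sum_aX_a)\le2\sum_a\mathbb V(X_a)$.

(b) We have $e_a\le\min(q_a,2/x_a)\le3q_a^2/x_a$.

(c) If $Y$ has mean $r\in[0,1]$ and variance $s$, and $t\ge2$, then
$$|[Y]_t-r|\le|Y-r|,\qquad |\mathbb E[Y]_t-r|\le\frac{s}{2t},\qquad \mathbb P(|Y|>t)\le\frac{4s}{t^2}.$$

### 2.1 The Minimax Risk

Comparing an estimator with $R_n^*$ requires a lower bound that is tight at every noise level. Define
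$$\Psi(\sigma^2)=\min_{B\subseteq\mathcal A}\Big\{R_{\max}^2\pi(B)^2+\sum_{a\notin B}\pi(a)^2\Big(R_{\max}^2\frac{p_a}{q_a}+\frac{\sigma^2(a)}{x_a}\Big)\Big\}.\tag{1}$$
The minimizing set contains the actions that are too rare or too noisy to be worth estimating.

**Theorem 1.** For all $n$, $\pi$, $\pi_D$, $R_{\max}$ and $\sigma^2$,
$$\Psi(\sigma^2)\lesssim R_n^*(\sigma^2)\le6\Psi(\sigma^2).$$

When $\sigma^2(a)\asymp R_{\max}^2$ for all $a$, the formula reduces to the rate of Ma et al. (2021), because $p_a/q_a\le1/x_a$. The duality step below is in the spirit of their convex program.

*Proof.* For the upper bound, let $B$ attain (1) and use $\sum_{a\notin B}\pi(a)\hat r(a)/q_a$. Its absolute bias is at most $\pi(B)$. Since $\mathbb V(\hat r(a))\le p_aq_a+\sigma^2(a)e_a$, Lemma 1(a,b) bounds its MSE by $6\Psi$.

For the lower bound we use Le Cam's inequality in the following form. If two laws of the data are within total variation distance $1/2$ and their targets differ by $\Delta$, then every estimator has MSE at least $\Delta^2/8$ under one of them. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices.

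*A duality step.* For $d\in[0,\infty)^K$, put $M(d)=\min_B\{\pi(B)^2+\sum_{a\notin B}\pi(a)^2d_a\}$. We claim that some $u\in[0,1]^K$, vanishing where $d_a=0$, satisfies
$$\sum_{a:d_a>0}u_a^2/d_a\le1,\qquad M(d)\le D^2,\quad\text{where } D=\sum_a\pi(a)u_a.\tag{2}$$
Actions with $\pi(a)d_a=0$ can be given $u_a=0$ and left out of $B$, so ignore them. If $\sum_a1/d_a\le1$, take $u_a=1$ and put all remaining actions in $B$. Otherwise choose $\lambda>0$ so that $u_a=\min(1,\pi(a)d_a/\lambda)$ has $\sum_au_a^2/d_a=1$. Since $u_a/d_a\le\pi(a)/\lambda$, we have $\lambda\le D$. For $B=\{a:u_a=1\}$, the objective equals $\pi(B)^2+\lambda(D-\pi(B))\le D^2$. This proves (2).

*Noise.* Apply (2) with $d_a=\sigma^2(a)/x_a$. Take normal rewards with variances $\sigma^2$ and mean vector either $0$ or $u$. The divergence is $\sum_au_a^2/(2d_a)\le1/2$, so $M(d)\le8R_n^*$.

*Missing actions.* Let the rewards be deterministic, with the $r_a$ drawn independently and uniformly from $\{0,1\}$. The Bayes risk gives
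$$\sum_a\pi(a)^2p_a\le4R_n^*.\tag{3}$$

*Rare actions.* Apply (2) with $d'_a=\mathbb I\{p_a>1/2\}/q_a$. Consider two priors on deterministic rewards. Under both, $r_a=0$ when $p_a\le1/2$. The other $r_a$ are independent Bernoulli variables, with parameter $1/2+u_a/4$ under the first prior and $1/2$ under the second. Only observed actions contribute to the divergence between the laws of the data, so it is at most $\sum_aq_au_a^2/4\le1/4$.

The prior means of $v$ differ by $D/4$. By (3), the variance of $v$ under either prior is at most $2R_n^*$. A nearly minimax estimator therefore estimates the prior mean with MSE at most $6R_n^*$, up to an arbitrarily small excess. Le Cam's inequality gives $M(d')\le768R_n^*$.

Finally, $p_a/q_a\le2p_a+d'_a$. Using the union of the two minimizing sets in (1),
$$\Psi\le2M(d)+2M(d')+2\sum_a\pi(a)^2p_a\lesssim R_n^*.\qquad\blacksquare$$

### 2.2 Reweighted Regression Estimator

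The estimator in Theorem 1 needs $\sigma^2$ to choose $B$. Let $B_0$ instead attain (1) for $\sigma^2=0$. This set depends on neither $\sigma^2$ nor $R_{\max}$. Define
$$c_a=\frac{\pi(a)}{q_a}\mathbb I\{a\notin B_0\},\qquad w_a=c_a\mathbb I\{n(a)>0\},\qquad \hat v_{\rm RW}=\sum_aw_a\hat r(a).$$
These are the weights of Horvitz and Thompson (1952), applied to the distinct observed actions outside $B_0$.

Fix $\sigma^2$, write $\Psi=\Psi(\sigma^2)$, and let $B$ attain (1). From now on, $B$ is used only in the analysis. Lemma 1 and $\Psi(0)\le\Psi$ give
$$\pi(B_0)^2+\sum_ac_a^2p_aq_a\le\Psi,\qquad \mathbb E\,w(B)^2\le3\Psi,\qquad \sum_{a\notin B}c_a^2\sigma^2(a)e_a\le3\Psi.\tag{4}$$

**Proposition 1.** If $\max_a\sigma^2(a)\le\nu R_{\max}^2$, then for every $\Phi\in\mathcal E(\sigma^2)$,
$$\mathrm{MSE}_\Phi(\hat v_{\rm RW})\lesssim(1+\nu)R_n^*(\sigma^2),\qquad \mathrm{MSE}_\Phi(\hat v_{\rm Reg})\lesssim(K+\nu)R_n^*(\sigma^2).$$
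For each finite $\nu\ge3$, there are policies with $K=2$ and $n=1$ for which no estimator that ignores both $R_{\max}$ and $\sigma^2$ satisfies such a bound with a factor below $\nu/4$.

*Proof.* The MSE of $\hat v_{\rm RW}$ is at most $\pi(B_0)^2+2\sum_ac_a^2(p_aq_a+\sigma^2(a)e_a)$. For $a\in B$,
$$c_a^2\sigma^2(a)e_a\le\nu c_a^2q_a\le\nu\big(\pi(a)^2+c_a^2p_aq_a\big).$$
The first bound follows from (4) and Theorem 1. For REG, conditioning on the actions and applying Cauchy–Schwarz bounds the MSE by
$$K\sum_a\pi(a)^2p_a+\sum_a\pi(a)^2\sigma^2(a)e_a\le4KR_n^*+(\nu+2)\Psi .$$

For the last claim, put $y=1+\nu$, $\pi(1)=1$ and $\pi_D(2)=1/y$. Suppose the factor is at most $\nu/4$. With $R_{\max}=y$ and no noise, $R_1^*\le\pi_D(2)y^2/4$. Hence, on observing $(A_1,R_1)=(1,y)$, the estimate is within $y/4$ of $y$ in $L^2$.

Now take $R_{\max}=1$, and let action 1 pay $y$ with probability $1/y$ and $0$ otherwise. Its variance is $\nu$. The MSE is at least $\frac3{4y}(3y/4-1)^2\ge3y/16$, whereas $R_1^*\le1/4$. This is a contradiction. $\blacksquare$

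The bound for REG must depend on $\nu$: its MSE grows linearly in the variances, while $R_n^*\le R_{\max}^2/4$. The $O(K^2)$ bound stated by Li et al. (2014) thus needs a restriction on the noise or the sample size. The next estimator needs neither.

### 2.3 Truncated Estimator

We now let the estimator use $R_{\max}$. For $\nu\in[0,\infty]$, define the *price of unknown variances* by
$$\mathcal P(K,n,\nu)=\sup_{\pi,\pi_D}\ \inf_{\hat v}\ \sup_{\sigma^2:\ \max_a\sigma^2(a)\le\nu R_{\max}^2}\ \sup_{\Phi\in\mathcal E(\sigma^2)}\frac{\mathrm{MSE}_\Phi(\hat v)}{R_n^*(\sigma^2)} .$$
One estimator must compete with a separate minimax estimator for every variance profile. When $\nu=\infty$, it knows only that the variances are finite. Let
$$\Lambda=\min\{(K/\ln K)^{2/3},\ n^{2/3},\ 1+\sqrt\nu\}.$$

**Theorem 2 (The Price of Unknown Variances).** There is an estimator $\hat v_{\rm Tr}$, depending only on the data and on $\pi,\pi_D,R_{\max},\nu$, for which the following hold.

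(i) For all $n,\pi,\pi_D$, all $\sigma^2$ with $\max_a\sigma^2(a)\le\nu R_{\max}^2$, and all $\Phi\in\mathcal E(\sigma^2)$,
$$\mathrm{MSE}_\Phi(\hat v_{\rm Tr})\lesssim\Lambda\,R_n^*(\sigma^2).$$

(ii) Each term of $\Lambda$ is optimal:
$$\sup_n\mathcal P(K,n,\infty)\asymp\Big(\frac K{\ln K}\Big)^{2/3},\qquad \sup_K\mathcal P(K,n,\infty)\asymp n^{2/3},\qquad \sup_{K,n}\mathcal P(K,n,\nu)\asymp1+\sqrt\nu .$$
More precisely, $\mathcal P(K,n,\nu)\asymp\Lambda$ if $K\ge\Lambda^{5/2}$. The same holds if both $n\ge\Lambda^{3/2}\ln^2(2\Lambda)$ and $\nu\ge\Lambda^2\ln^6(2\Lambda)$. In all cases, $\mathcal P(K,n,\nu)\gtrsim\Lambda/\ln^3(2\Lambda)$.

(iii) For fixed $\pi,\pi_D$ and $\Phi$ as in (i),
$$\limsup_{n\to\infty}n\,\mathrm{MSE}_\Phi(\hat v_{\rm Tr})\le V_1:=\sum_a\frac{\pi(a)^2\sigma_\Phi^2(a)}{\pi_D(a)} .$$

The constant $V_1$ is the asymptotically optimal one attained by REG (Li et al., 2014), so the finite-sample gain costs nothing in the limit.

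The difficulty is that a few large rewards have two explanations. They may be rare payoffs spread over many moderately noisy actions, in which case they must be counted. They may also come from a few very noisy actions, which an estimator that knew $\sigma^2$ would discard. We use three lemmas to balance these cases.

The first lemma truncates at many scales. It combines the scales by the method of Lepski (1990), in the interval form of Goldenshluger and Nemirovski (1997).

**Lemma 2.** Let $\tau\ge2$ and weights $w_1,\dots,w_m>0$ be given. Let $Y_a$ be independent, with means $r_a\in[0,1]$ and variances $s_a$. Suppose that one of the following holds:

- (A) $\sum_{a:w_a\le t}w_a\le\tau^3t$ for all $t>0$;
- (B) $s_a\le\tau^4$ for all $a$.

In each case there is an estimator $\hat\mu$, depending only on $Y$, $w$ and $\tau$, such that for every set $B$,
$$\mathbb E\Big(\hat\mu-\sum_aw_ar_a\Big)^2\lesssim\tau^2\Big(w(B)^2+\sum_{a\notin B}w_a^2s_a\Big).$$

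The second lemma gains the logarithm by using repeated samples of an action to damp the contribution of very noisy actions. It relies on unbiased estimation of a Chebyshev-type polynomial. Wu and Yang (2019) used this device for support size, and Ma et al. (2021) used it for unknown logging policies.

**Lemma 3.** Let $R_{\max}=1$ and let $K$ exceed a universal constant $K_0$. Put $L=\lfloor(\ln K)/100\rfloor$ and $\tau=(K/L)^{1/3}$, and suppose $n\ge L$. Let $T=\{a:\alpha/2<c_a\le\alpha\}$ for some $\alpha>0$. There is an estimator $G_T$, not depending on $\sigma^2$, with the following property. For $\Phi\in\mathcal E(\sigma^2)$ and $B\subseteq\mathcal A$, put
$$b=\pi(B\cap T),\qquad S=\sum_{a\in T}c_a^2p_aq_a+\sum_{a\in T\setminus B}\frac{\pi(a)^2\sigma^2(a)}{x_a}.$$
Then $|G_T-\sum_{a\in T}\pi(a)r_a|\le\tau\,w(B\cap T)+\xi$, where
$$\|\xi\|_2\lesssim\tau b+\tau\sqrt{S/L}+\min\Big(\frac S{\tau L\alpha},\,K\alpha\Big).$$

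The third lemma makes the two explanations hard to distinguish. It combines moment matching (Lepski, Nemirovski and Spokoiny, 1999) with a rare outcome that shifts the mean, as in Bahadur and Savage (1956).

**Lemma 4.** Let $k\ge1$, let $L\ge1$ be an integer, and let $0<\delta\le L$ satisfy $kL^2\delta^L/L!\le1/8$. If
$$K>\lceil k^{3/2}L^2/\delta\rceil,\qquad n\ge4k^{3/2}L^2,\qquad \nu\ge32k^2L^6,$$
then $\mathcal P(K,n,\nu)\ge k/192$.

*Proof of Theorem 2.* We begin with (i). Let $U$ be a fixed set of actions with $c_a>0$. Given $A_1,\dots,A_n$, the variables $Y_a=\hat r(a)$ of the observed actions in $U$ are independent, with means $r_a$ and variances at most $\sigma^2(a)/n(a)$.

Suppose that (A) or (B) holds for every action sequence, and apply Lemma 2 conditionally. By (4), the expectation of its bound is $O(\tau^2\Psi)$. By Lemma 1(a) and (4), we also have $\mathbb E(\sum_{a\in U}(w_a-\pi(a))r_a)^2\le2\Psi$. Hence
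$$\Big\|\hat\mu-\sum_{a\in U}\pi(a)r_a\Big\|_2\lesssim\tau\sqrt\Psi.\tag{5}$$
The actions with $c_a=0$ contribute at most $\pi(B_0)\le\sqrt\Psi$ to $v$, and we estimate their contribution by zero.

Take $U=\{a:c_a>0\}$. At most $\min(K,n)$ actions are observed, so (A) holds with $\tau=2\min(K,n)^{1/3}$. If $\nu<\infty$, then (B) holds with $\tau=\max(2,\nu^{1/4})$. By Theorem 1, these two estimators have factors $O(\min(K,n)^{2/3})$ and $O(1+\sqrt\nu)$.

It remains to treat the case where $K>K_0$ and the first term of $\Lambda$ is the smallest. Take $L$ and $\tau$ from Lemma 3. Then $n\ge K/\ln K\ge L$. Partition the actions with $c_a>0$ into the classes $\{a:\alpha/2<c_a\le\alpha\}$, $\alpha\in2^{\mathbb Z}$. Call a class *crowded* if it has more than $\tau^3=K/L$ members. There are at most $L$ crowded classes.

On the union of the other classes, a geometric sum gives $\sum_{a:w_a\le t}w_a\le4\tau^3t$. So (A) holds there with parameter $2\tau$, and (5) applies. To this estimate we add $G_T$ for each crowded class $T$.

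Now sum the bounds of Lemma 3 over the crowded classes, noting that $\sum_TS_T\le2\Psi$.

- The terms $\tau w(B\cap T)$ sum to at most $\tau w(B)$, whose norm is $O(\tau\sqrt\Psi)$ by (4).
- The terms $\tau b_T$ sum to at most $\tau\sqrt\Psi$.
- The terms $\tau\sqrt{S_T/L}$ sum to at most $\tau\sqrt{2\Psi}$, by Cauchy–Schwarz.

For the last terms, split the classes at $\alpha_0=\sqrt\Psi/(\tau^2L)$:
$$\sum_T\min\Big(\frac{S_T}{\tau L\alpha_T},K\alpha_T\Big)\le\frac{2\Psi}{\tau L\alpha_0}+2K\alpha_0=4\tau\sqrt\Psi .$$
The MSE is therefore $O(\tau^2\Psi)$, and $\tau^2\asymp(K/\ln K)^{2/3}$. Let $\hat v_{\rm Tr}$ be the construction corresponding to the smallest term of $\Lambda$, using the first construction in place of the last when $K\le K_0$. This proves (i).

For (ii), the upper bounds follow from (i). Let $c$ be a small universal constant. Put $k=c\Lambda$ under either of the two stated conditions, and $k=c\Lambda/\ln^3(2\Lambda)$ otherwise. We show that $\mathcal P\gtrsim k$. Since $\mathcal P\ge1$, we may assume $k\ge1$. Then $\Lambda\ge2$, and
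$$K\ge\Lambda^{3/2}\ln K,\qquad n\ge\Lambda^{3/2},\qquad\nu\ge\Lambda^2/4 .$$

If $K\ge\Lambda^{5/2}$, apply Lemma 4 with $L=1$ and $\delta=1/(8k)$. It requires $K>\lceil8k^{5/2}\rceil$, $n\ge4k^{3/2}$ and $\nu\ge32k^2$, which hold for small $c$.

In the other two cases, take $L=\lceil3\ln(10k)\rceil$ and $\delta=L/8$. Then $kL^2\delta^L/L!\le kL^2(e/8)^L\le1/8$. The requirements become
$$K>\lceil8k^{3/2}L\rceil,\qquad n\ge4k^{3/2}L^2,\qquad\nu\ge32k^2L^6 .$$
They hold for small $c$ because $L\lesssim\ln(2\Lambda)\lesssim\ln K$. The three suprema follow by taking the free parameters large.

For (iii), note that $\Psi(0)\to0$. Thus for large $n$ we have $\pi(B_0)=0$, and $c_a-\pi(a)$ is exponentially small. Since $ne_a\to1/\pi_D(a)$, it follows that $n\,\mathrm{MSE}(\hat v_{\rm RW})\to V_1$.

The constructions in the appendix return $\hat v_{\rm RW}$ whenever $\max_a|\hat r(a)|\le2$. They always satisfy $|\hat v_{\rm Tr}|\le C'(1+\max_a|\hat r(a)|)$, with $C'$ independent of $n$. It therefore suffices to show that
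$$\mathbb E\big[(\hat r(a)-r_a)^2\,\mathbb I\{|\hat r(a)-r_a|>1\}\big]=o(1/n).$$
The event $n(a)<x_a/2$ contributes an exponentially small amount. On its complement, condition on $n(a)=j$. For the mean $\bar Y_j$ of $j$ rewards, the sequence $j(\bar Y_j-r_a)^2$ is uniformly integrable, since it converges in law and has the same expectation as its limit. So the conditional expectation is $o(1/j)$. $\blacksquare$

## 3 Extensions

The reductions of Li et al. (2014) carry these results to two larger models.

### 3.1 Contextual Bandits

Suppose that a context is drawn from a known distribution $\mu$ with full support on $M$ points, and that the mean and variance constraints apply to each context–action pair. Treat each pair as an action, with logging probability $\mu(x)\pi_D(a|x)$ and target probability $\mu(x)\pi(a|x)$. This leaves the data, the value and the class of environments unchanged, so we obtain the following.

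**Corollary 1.** In the contextual problem, the minimax risk has the order (1), with $B$ ranging over sets of context–action pairs. The truncated estimator is within a factor $O(\min\{(MK/\ln(MK))^{2/3},\,n^{2/3},\,1+\sqrt\nu\})$ of this risk for all variance profiles bounded by $\nu R_{\max}^2$.

### 3.2 Markov Decision Processes

Consider a finite, fixed-horizon process with known initial distribution and transitions, and a logging policy of full support. Suppose that the law of the return may depend arbitrarily on the state–action trajectory, subject to mean and variance constraints for each trajectory. Treating trajectories as actions, Theorem 2(i) gives a factor $O(\min\{n^{2/3},1+\sqrt\nu\})$, which does not depend on the horizon or on the number of states. If returns are known to be sums of state–action rewards, the minimax risk can be smaller, and we make no claim relative to that benchmark.

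## 4 Conclusions

A universal factor in off-policy evaluation is attainable when the variance bounds are known, or when the noise is at most of the order of the range of the means. Without such information, the optimal factor in terms of the number of actions is $\Theta((K/\ln K)^{2/3})$, well below the factor $K$ that REG can lose.

Theorem 2 is sharp in each of $K$, $n$ and $\nu$ separately. Jointly, a gap of at most $\ln^3(2\Lambda)$ remains when neither condition in part (ii) holds. We have not optimized constants, and the threshold $K_0$ in Lemma 3 is very large. At realistic sizes, the relevant construction is the simpler one of Lemma 2, with factor $K^{2/3}$.

## A Technical Details

### A.1 Proof of Lemma 1

(a) Given the actions, the $X_a$ are independent, with conditional means $f_a(n(a))$. By the law of total variance, it suffices to prove the inequality for these conditional means. Let $t_a$ be their standard deviations.

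Witsenhausen (1975) showed that for i.i.d. pairs $(U_i,V_i)$, the maximal correlation between $(U_i)_{i\le n}$ and $(V_i)_{i\le n}$ equals that between $U_1$ and $V_1$. For binary variables, this is the absolute value of the ordinary correlation. Let $\kappa$ be the correlation matrix of the indicators $\mathbb I\{A_1=a\}$. Then $|\mathrm{Cov}(f_a,f_b)|\le|\kappa_{ab}|t_at_b$.

The off-diagonal entries of $\kappa$ are negative, so $t^\top\kappa t\ge0$ gives $\sum_{a\ne b}|\kappa_{ab}|t_at_b\le\sum_at_a^2$. The claim follows.

(b) Clearly $e_a\le q_a$. Also $e_a\le2\,\mathbb E[1/(n(a)+1)]\le2/x_a$. Since $q_a\ge1-e^{-x_a}$, we have $x_a\le3q_a$ when $x_a\le2$, and $3q_a^2\ge2$ when $x_a>2$.

(c) The first claim holds because $r\in[-t,t]$. The second follows from
$$|Y-[Y]_t|\le(|Y-r|-t/2)_+\le(Y-r)^2/(2t).$$
The third is Chebyshev's inequality. $\blacksquare$

### A.2 Proof of Lemma 2

*The estimator.* For $\rho\in2^{\mathbb Z}$, call $a$ *heavy* if $w_a>\rho/\tau^2$, and *light* otherwise. In case (B), put
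$$H_\rho=\sum_{a\text{ heavy}}w_a[Y_a]_\tau+\sum_{a\text{ light}}w_a[Y_a]_{\tau\rho/w_a}.$$
In case (A), omit the second sum. Let $I_\rho=[H_\rho-10\tau\rho,\,H_\rho+10\tau\rho]$.

For all small $\rho$, we have $H_\rho=\sum_aw_a[Y_a]_\tau$. Start from this value and project successively onto the intervals $I_\rho$, in increasing order of $\rho$. All centers and iterates are bounded in absolute value by $\sum_aw_a|Y_a|$, so only finitely many projections move the iterate. Let $\hat\mu$ be the final value. If $\max_a|Y_a|\le2$, then $\sum_aw_aY_a$ lies in every $I_\rho$ and is returned unchanged.

*One scale.* Let $\mu=\sum_aw_ar_a$ and $h^2=w(B)^2+\sum_{a\notin B}w_a^2s_a$. If $h=0$, then $Y_a=r_a$ and $\hat\mu=\mu$. Assume $h>0$ and fix $\rho\ge h$. We split $H_\rho-\mu$ into three parts.

The heavy actions in $B$ contribute at most $(\tau+1)w(B)\le\frac32\tau\rho$ in absolute value.

By Lemma 1(c), the heavy actions outside $B$ have total bias at most
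$$\sum\frac{w_as_a}{2\tau}\le\frac{\tau h^2}{2\rho}\le\frac{\tau\rho}2.$$
Their centered contribution is a partial sum of the independent variables $w_a([Y_a]_\tau-\mathbb E[Y_a]_\tau)$, $a\notin B$, ordered by decreasing weight. Let $X$ be the largest absolute partial sum. It does not depend on $\rho$, and Doob's inequality gives $\mathbb EX^2\le4h^2$.

In case (A), the light actions contribute at most their total weight, which is at most $\tau\rho$. In case (B),
$$\sum_{a\text{ light}}w_a^2s_a\le h^2+\tau^4\frac{\rho}{\tau^2}w(B)\le V:=2\tau^2\rho h .$$
Their bias is thus at most $V/(2\tau\rho)\le\tau\rho$. Their centered terms are independent, are bounded by $\beta=2\tau\rho$, and have total variance at most $V$. Bennett's (1962) inequality bounds the probability that such a sum exceeds $y$ in absolute value by $2(eV/(\beta y))^{y/\beta}$. With $y=6\tau\rho$, this is at most $(h/\rho)^3$. Call $\rho$ *exceptional* when this deviation occurs.

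Adding the three parts, we get $|H_\rho-\mu|\le9\tau\rho+X$ unless $\rho$ is exceptional.

*All scales.* Let $\Gamma$ be the supremum of $h$, $X/\tau$ and the exceptional scales. Then
$$\mathbb E\Gamma^2\le h^2+\frac{4h^2}{\tau^2}+\sum_{\rho\in2^{\mathbb Z},\,\rho\ge h}\rho^2(h/\rho)^3\le4h^2 .$$
Every $I_\rho$ with $\rho>\Gamma$ contains $\mu$. The first such $\rho$ is at most $2\Gamma$, so after that projection the error is at most $40\tau\Gamma$. Later projections are onto intervals containing $\mu$ and cannot increase the error. $\blacksquare$

### A.3 Proof of Lemma 3

Dividing $\pi$, $c$ and $w$ by $\alpha$, we may assume $\alpha=1$. Then $1/2<c_a\le1$ and $\pi(a)=c_aq_a$ on $T$, and the target $\mu=\sum_{a\in T}\pi(a)r_a$ lies in $[0,K]$. All sums below are within $T$, and we replace $B$ by $B\cap T$. We take $K_0$ large enough for the numerical inequalities involving $L$ and $\tau$. Recall that $K=\tau^3L$.

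*Step 1: a damping polynomial.* Let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$, and put
$$F_\ell(\eta)=\frac{1-\mathsf T_\ell(1-2\eta)}{2\ell^2\eta}=\sum_{i=0}^{\ell-1}f_i\eta^i .$$
For $\eta=\sin^2\phi$, this is the normalized Fejér kernel
$$\frac{\sin^2\ell\phi}{\ell^2\sin^2\phi}=\frac1{\ell^2}\sum_{i,j=1}^{\ell}\cos(2(i-j)\phi).$$
Using $|\sin j\phi|\le|j\sin\phi|$, we obtain for $\eta\in[0,1]$
$$0\le F_\ell(\eta)\le\min\Big(1,\frac1{\ell^2\eta}\Big),\qquad 1-F_\ell(\eta)\le2\ell^2\eta.\tag{6}$$
The coefficients of $\mathsf T_\ell(1-2\eta)$ alternate in sign, so $\sum_i|f_i|\le\mathsf T_\ell(3)\le6^\ell$.

Let $\ell\le L$, and let $Y_1,\dots,Y_\ell$ be i.i.d. with mean $r\in[0,1]$ and variance $s$. Define
$$g=[Y_1]_{\tau\ell^2}\sum_{i=0}^{\ell-1}f_i\prod_{j=2}^{i+1}\mathbb I\{|Y_j|>\tau\}.$$
With $\eta=\mathbb P(|Y_1|>\tau)$, we have $\mathbb Eg=F_\ell(\eta)\,\mathbb E[Y_1]_{\tau\ell^2}$ and $|\mathbb E[Y_1]_{\tau\ell^2}|\le\tau+\tau\ell^2\eta$. By (6), Lemma 1(c) and $\tau\ge16L^4$,
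$$|g|\le\tau L^26^L,\qquad|\mathbb Eg|\le2\tau,\qquad|\mathbb Eg-r|\le\frac s{2\tau\ell^2}+\frac{8\ell^2s}{\tau^2}\le\frac s{\tau\ell^2}.\tag{7}$$

*Step 2: an estimator with small bias.* For each action with $x_a\ge L^{-7}$, put
$$\bar x_a=\max(1,x_a),\qquad\ell_a=\min\big(L,\lceil\sqrt{L\bar x_a}\,\rceil\big),\qquad\beta_a=\lceil x_a/(4L)\rceil .$$
Then $\beta_a\ell_a^2\ge L\bar x_a/4$. If $n(a)\ge\ell_a\beta_a$, split the first $\ell_a\beta_a$ rewards of $a$ into $\ell_a$ batches of size $\beta_a$, and compute $g_a$ from the batch means as in Step 1. Let $\omega_a=\mathbb P(n(a)\ge\ell_a\beta_a)$ and
$$Q=\sum_{a:\,x_a\ge L^{-7}}\frac{\pi(a)}{\omega_a}\,\mathbb I\{n(a)\ge\ell_a\beta_a\}\,g_a .$$

We claim that $\omega_a\ge e^{-8L}$. If $x_a\ge4L$, then $\ell_a\beta_a\le x_a/2$, and Chebyshev's inequality gives $\omega_a\ge1/2$. Otherwise $\beta_a=1$. Since $n\ge L$, the sample contains $\ell_a$ disjoint blocks of length at least $n/(2\ell_a)$. Requiring $a$ to appear in each block gives
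$$\omega_a\ge\big(1-e^{-x_a/(2\ell_a)}\big)^{\ell_a}\ge(1+2\ell_a/x_a)^{-\ell_a}.$$
For $x_a\ge1$, we have $\ell_a\ln(1+2\ell_a/x_a)\le2\ell_a^2/x_a\le8L$. For $L^{-7}\le x_a<1$, the same quantity is $O(\sqrt L\ln L)$, which is at most $8L$ for large $L$. This proves the claim.

Each term of $Q$ is therefore bounded by $\tau e^{10L}\le K^{1/3+1/10}$. By Lemma 1(a), the standard deviation of $Q$ is at most $\sqrt2K^{14/15}\le K/L^7$.

We now bound the bias. An omitted action has $\pi(a)\le q_a\le x_a<L^{-7}$, so these actions contribute at most $K/L^7$. By (7), the actions in $B$ contribute at most $3\tau b$. Any other action contributes at most
$$\frac{\pi(a)\sigma^2(a)}{\tau\beta_a\ell_a^2}\le\frac{4\pi(a)\sigma^2(a)}{\tau L\bar x_a}\le\frac{16}{\tau L}\cdot\frac{\pi(a)^2\sigma^2(a)}{x_a},$$
where we used $\pi(a)\ge q_a/2\ge\min(1,x_a)/4$. Since $|[Q]_{2K}-\mu|\le\min(3K,|Q-\mu|)$,
$$\|[Q]_{2K}-\mu\|_2\lesssim\tau b+\min\Big(\frac S{\tau L},K\Big)+\frac K{L^7}.\tag{8}$$

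*Step 3: the estimator $G_T$.* The last term of (8) is too large on easy instances, so we use $Q$ only when many sample means are large. Put
$$P=\sum_aw_a[\hat r(a)]_\tau,\qquad J=\#\{a:|\hat r(a)|>\tau\},\qquad J_0=\tau^2/L^3 .$$
Let $G_T=[P]_{2K}$ if $J<J_0$, and $G_T=[Q]_{2K}$ otherwise. If $\max_a|\hat r(a)|\le2$, then $G_T=\sum_aw_a\hat r(a)$.

Let $J'$ be the part of the count $J$ that comes from actions outside $B$. By Lemma 1(b,c),
$$\mathbb EJ'\le\sum_{a\notin B}\frac{4\sigma^2(a)e_a}{\tau^2}\le\frac{48S}{\tau^2}.\tag{9}$$

*Step 4: the error when $J<J_0$.* Let $D=\sum_{a\notin B}(w_a[\hat r(a)]_{\tau L}-\pi(a)r_a)$. Lemma 1 gives
$$|\mathbb ED|\le\sum_{a\notin B}\frac{c_a\sigma^2(a)e_a}{2\tau L}\lesssim\frac S{\tau L},\qquad \mathbb V(D)\le4\sum_{a\notin B}c_a^2\big(\sigma^2(a)e_a+p_aq_a\big)\lesssim S.$$
Truncations at $\tau$ and at $\tau L$ differ only when $|\hat r(a)|>\tau$, and then by at most $\tau L$. So on $\{J<J_0\}$,
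$$|G_T-\mu|\le\tau w(B)+b+\tau LJ'+|D-\mathbb ED|+\min(|\mathbb ED|,3K).$$
By (9),
$$\mathbb E\big[(\tau LJ')^2\,\mathbb I\{J<J_0\}\big]\le\tau^2L^2J_0\,\mathbb EJ'\le48\tau^2S/L .$$
As $\tau^2\ge L$, all terms have the required size.

*Step 5: the error when $J\ge J_0$.* If $b+\sqrt S\ge\tau^2/L^5$, then $K/L^7=\tau^3/L^6\le\tau(b+\sqrt S)/L$, and (8) is the required bound.

Suppose instead that $b+\sqrt S<\tau^2/L^5$. The error is at most $3K$, so it suffices to show that $K^2\,\mathbb P(J\ge J_0)\lesssim b^2+\tau^2S/L$. We have $J\le J'+O$, where $O$ is the number of observed actions in $B$.

By (9), $\mathbb EJ'\le J_0/4$. By Lemma 1(a), $\mathbb V(J')\le2\,\mathbb EJ'$. Chebyshev's inequality gives
$$K^2\,\mathbb P(J'\ge J_0/2)\lesssim\frac{K^2S}{\tau^2J_0^2}=L^8S\le\frac{\tau^2S}L .$$

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, the probability that all actions of a given set are observed is at most the product of their $q_a$. Put $j=\lceil J_0/2\rceil$ and $\lambda=\sum_{a\in B}q_a$, so that $\lambda\le2b\le2J_0/L^2$. A union bound over sets of size $j$ gives
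$$\mathbb P(O\ge j)\le\frac{\lambda^j}{j!}\le\lambda^2\Big(\frac{e\lambda}{j-2}\Big)^{j-2}\le4b^2\,2^{-(j-2)}\le\frac{b^2}{K^2}.\qquad\blacksquare$$

### A.4 Proof of Lemma 4

Put $z=L^2\sqrt k$ and $m=\lceil kz/\delta\rceil$. Then $k\le m<K$ and $kz\le m\delta\le2kz\le n/2$. Let $\pi$ be uniform on the first $m$ actions, and give each of them logging probability $\delta/n$. Spread the remaining logging probability over the other actions, whose rewards are zero.

*Matching moments.* The Markov brothers' inequality states that $\|f'\|_\infty\le2L^2\|f\|_\infty$ on $[0,1]$ for polynomials of degree at most $L$. On this space, the functional $f\mapsto f(1/z)-f(0)$ therefore has norm at most $2L^2/z$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\gamma$ on $[0,1]$ with total variation at most $2L^2/z$.

The functional is nonzero and vanishes on constants, so $\gamma^+$ and $\gamma^-$ have a common mass $\varepsilon$ with $0<\varepsilon\le L^2/z=k^{-1/2}$. For $\deg f\le L$,
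$$f(0)+\int f\,d\gamma^+=f(1/z)+\int f\,d\gamma^- .\tag{10}$$

*Two priors.* For $\theta\in\{0,1\}$, choose the reward laws of the first $m$ actions independently as follows. Put $\zeta=1/(16kL^2)$.

- With probability $1/(1+\varepsilon)$, the action is *regular*. Set $\eta=\theta/z$. Its rewards are $z$ times a Bernoulli$(\eta)$ variable.
- Otherwise the action is *wild*. Draw $\eta$ from $\gamma^+/\varepsilon$ if $\theta=0$, and from $\gamma^-/\varepsilon$ if $\theta=1$. With probability $1-\zeta$, a reward is $z$ times a Bernoulli$(\eta)$ variable. With probability $\zeta$, it takes the *correcting value* $(\theta-(1-\zeta)z\eta)/\zeta$.

Each of these actions has mean exactly $\theta$, so $v=\theta$. Regular actions have variance at most $z$. Wild actions have variance at most $z^2+z^2/\zeta\le32k^2L^6$. All variances are therefore at most $\nu$.

*The priors are hard to distinguish.* Under either prior, the probability of drawing any correcting value is at most $m\delta\varepsilon\zeta\le1/8$. Consider the modified experiments in which every reward of these actions is $z$ times a Bernoulli$(\eta)$ variable.

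Given the actions, the reward lists in the modified experiments are independent. The law of the list for $a$ depends only on the first $n(a)$ moments of $\eta$. By (10), it is the same under both priors when $n(a)\le L$.

The first moment of $\eta$ is common to the two priors and is at most $\varepsilon$. Under both, the list is therefore all zeros with probability at least $1-n(a)\varepsilon$. So its two laws are always within total variation distance $n(a)\varepsilon$. Moreover,
$$\mathbb E\big[n(a)\,\mathbb I\{n(a)>L\}\big]=\delta\,\mathbb P\big(\mathrm{Bin}(n-1,\delta/n)\ge L\big)\le\delta^{L+1}/L! .$$
The modified experiments are thus within total variation distance
$$m\delta\varepsilon\,\delta^L/L!\le2kL^2\delta^L/L!\le1/4 .$$
The original experiments are within distance $1/4+1/8+1/8=1/2$. By Le Cam's inequality, every estimator has average MSE at least $1/8$ under one of the priors.

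*Known variances make the problem easy.* Let $W$ be the set of wild actions, and use $B=W$ in (1). For the first $m$ actions, $p_a/q_a\le1/\delta$. Under either prior,
$$\mathbb E\,\Psi(\sigma_\Phi^2)\le\mathbb E\,\pi(W)^2+\frac{1+z}{m\delta}\le\varepsilon^2+\frac\varepsilon m+\frac2k\le\frac4k .$$
By Theorem 1, the average of $R_n^*(\sigma_\Phi^2)$ is at most $24/k$.

Suppose that an estimator satisfies $\mathrm{MSE}_\Phi\le C\,R_n^*(\sigma^2_\Phi)$ for all $\Phi$ with means in $[0,1]$ and variances at most $\nu$. Averaging over the appropriate prior gives $1/8\le24C/k$, that is, $C\ge k/192$. $\blacksquare$
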